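# A Logarithmic Barrier for the Basins of Fourth-Order Optimal Iterative Schemes with m-Term Weight Functions on Quadratic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cordero, Reyes, Torregrosa and Vassileva introduced optimal fourth-order methods whose weight function is a sum of four monomials with free integer exponents, and searched among them for good dynamics on quadratic polynomials. We determine, up to a constant factor, how close the basins of such methods can come to two half-planes when $m$ monomials are allowed. On a quadratic with distinct roots, the initial estimates that do not converge to the nearest root have normalized spherical area at least $c/\log m$, for all exponents and all complex coefficients. The constant $c>0$ is absolute but not explicit. Conversely, for every $m\ge3$ we construct a stable $m$-term method for which this area is at most $112/\log m$. The lower bound persists if every step after the first is replaced by an arbitrary memoryless step that treats the two roots symmetrically.

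**Keywords:** iterative methods; weight functions; stability; basins of attraction; Cayley test; sparse polynomials

## 1. Introduction and Preliminary Concepts

Iterative methods for a nonlinear equation $f(x)=0$ are often designed in families whose members have the same order and use the same evaluations. One then chooses among the members by their dependence on the initial estimate. It is useful to know how much such a choice can achieve.

We consider the schemes

$$
y_k=x_k-\frac23\frac{f(x_k)}{f'(x_k)},\qquad 
x_{k+1}=x_k-K(\mu_k)\frac{f(x_k)}{f'(x_k)},\qquad \mu_k=\frac{f'(x_k)}{f'(y_k)}. \tag{1}
$$

By [5, Theorem 5], they have order at least four, which is optimal in the sense of Kung and Traub [9], when

$$K(1)=1,\qquad K'(1)=K''(1)=\tfrac34. \tag{2}$$

Let $\mathcal K_m$ be the set of weight functions that satisfy (2) and have the form

$$K(\mu)=a_0\mu^{k_0}+\dots+a_{m-1}\mu^{k_{m-1}},\qquad a_i\in\mathbb C,\quad k_i\in\mathbb Z .$$

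Cordero, Reyes, Torregrosa and Vassileva [5] introduced $\mathcal K_4$, which contains the families of Hueso et al. [7] and Cordero et al. [4]. They screened 330 choices of exponents and located stable members of one subfamily by means of parameter planes. Babajee [1] used polynomial weights with more terms to raise the order on quadratic equations.

Scheme (1) commutes with affine changes of variable; the proof of [5, Theorem 7] applies to any weight. A quadratic with distinct roots can therefore be taken to be $p(x)=x^2-1$. Let $R_K$ be the rational operator obtained by applying (1) to $p$. The basin of a root is the set of points whose orbits tend to it. We call $K$ *stable* if the Fatou set of $R_K$ is the union of the basins of $1$ and $-1$.

Stability does not say which root is found. Cayley [3] observed that Newton's method finds the nearest one: its basins are $\mathbb H=\{\operatorname{Re}x>0\}$ and $-\mathbb H$. The same is true of Jarratt's method [8]. This property is needed, for instance, when the iteration is used to compute the sign function, and it underlies the Cayley Quadratic Test of Babajee, Cordero and Torregrosa [2]. We measure its failure by the *defect*

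$$\Delta(K)=\sigma\{x:\ \operatorname{Re}x\neq0,\ R_K^n(x)\not\to\operatorname{sign}\operatorname{Re}x\},\qquad d\sigma=\frac{dA}{\pi(1+|x|^2)^2},$$

where $dA$ is Euclidean area. The usual conjugation $z=(x-1)/(x+1)$ is a rotation of the sphere, so it preserves the probability measure $\sigma$. Thus $\Delta(K)$ is the proportion of the dynamical plane whose color differs from the one in Newton's plane.

Our main result, Theorem 9, is that for $m\ge3$

$$\frac{c}{\log m}\ \le\ \inf_{K\in\mathcal K_m}\Delta(K)\ \le\ \inf_{\substack{K\in\mathcal K_m\\ K\text{ stable}}}\Delta(K)\ \le\ \frac{112}{\log m},$$

with an absolute constant $c>0$. We know of no earlier bound on the defect that is uniform in the exponents.

The closest analytic result is due to Nazarov, Polterovich and Sodin [13]. They proved that a nonzero harmonic function on a disk, vanishing at the center, is positive on a proportion at least $c/\log\beta$ of the disk, where $\beta\ge3$ bounds its doubling exponent. They also showed that this order is sharp. Our subdivision by doubling of growth follows the pattern of their proof. Their theorem does not cover our problem, because the target set here is an unknown basin instead of a half-plane, and because $m$ does not bound the degree. Our construction uses Fekete points, as Lindsey and Younsi [10] did to prescribe the shapes of polynomial Julia sets. We use them to prescribe the derivative of the operator, which gives control of all its critical orbits.

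We need three known results.

**Theorem 1.** *(Fatou, Sullivan; see [11].) Every Fatou component of a rational map of degree at least two is eventually mapped into an attracting basin, a parabolic basin or a rotation domain. The basin of an attracting or parabolic cycle contains a critical point. The boundary of a rotation domain lies in the closure of the critical orbits.*

**Theorem 2.** *(Turán's lemma; see [12].) There is an absolute constant $C_0\ge1$ with the following property. If $Q$ is a Laurent polynomial with at most $q$ terms, and $Y$ is a closed arc of angle $w\in(0,1]$ of a circle $|t|=r$, then*
$$\max_{|t|=r}|Q|\le (C_0/w)^{q-1}\max_Y|Q| .$$

**Theorem 3.** *([6, Theorems 3.2.12 and 3.2.13].) Let $u_n$ be subharmonic and uniformly bounded above on a disk centered at $0$, with $u_n(0)\ge0$. Then a subsequence converges in $L^1_{\rm loc}$, together with its first derivatives, to a subharmonic function $u$ with $u(0)\geq0$.*

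Section 2 constructs stable methods with small defect, and Section 3 proves the lower bound. Section 4 compares the result with known methods, and Section 5 gives the conclusions.

## 2. Construction of Stable Methods with Small Defect

For $p(x)=x^2-1$, the first step of (1) gives $y=(2x^2+1)/(3x)$. Writing $t=1/\mu$, we obtain

$$t=\frac{2+x^{-2}}3,\qquad R_K(x)=x\,Q(t),\qquad Q(t)=1-\frac32(1-t)K(1/t). \tag{3}$$

Hence $R_K$ is odd. If $K\in\mathcal K_m$, then $Q$ is a Laurent polynomial with at most $2m+1$ terms and $Q(1)=1$. The finite poles of $R_K$ lie in $\{0,\pm i/\sqrt2\}$.

**Theorem 4.** *A Laurent polynomial $K$ satisfies (2) if and only if $R_K(x)=1+O((x-1)^4)$ as $x\to1$.*

**Proof.** Jarratt's weight $J(\mu)=\frac{3+\mu}{2(3-\mu)}$ satisfies (2), and direct substitution gives

$$R_K(x)-1=\frac{(x-1)^4}{4x(x^2+1)}+\frac{x^2-1}{2x}\bigl(J(\mu)-K(\mu)\bigr). \tag{4}$$

Since $d\mu/dx=2/3\ne0$ at $x=1$, both conditions are equivalent to $J(\mu)-K(\mu)=O((\mu-1)^3)$. □

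### 2.1. An Auxiliary Polynomial

Fix $L\ge4$. Let $E$ be the closed disk with diameter $[1/L,L]$, that is,

$$E=\Bigl\{x:\ \Bigl|\frac{x-1}{x+1}\Bigr|\le\frac{L-1}{L+1}\Bigr\},$$

and put $X=E\cup(-E)$. Both sets are invariant under complex conjugation and under $x\mapsto1/x$. Since $\sigma\{|z|\le r\}=r^2/(1+r^2)$,

$$1-\sigma(X)=\frac{2L}{L^2+1}\le\frac2L. \tag{5}$$

The next lemma is an explicit version of the classical Harnack estimate for Fekete polynomials (compare [10, Theorem 4.6]).

**Lemma 1.** *Let $n=\lceil e^{27L}\rceil$. There is a polynomial $\ell$ of degree $n$, with all its zeros in $X$, such that $|\ell|\le1$ on $X$ and $|\ell(0)|\ge L^3$.*

**Proof.** Choose $\xi_0,\dots,\xi_n\in X$ maximizing $\prod_{i<j}|\xi_i-\xi_j|$, and let $\ell_0,\dots,\ell_n$ be the Lagrange basis for these nodes. By maximality, $|\ell_j|\le1$ on $X$. Number the nodes so that $\ell=\ell_0$ has the leading coefficient of largest modulus.

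On $\Omega=\{\xi:\operatorname{dist}(\xi,X)>1/(2L)\}$ we have

$$|\ell_j(\xi)|\le|\ell(\xi)|\,\frac{|\xi-\xi_0|}{|\xi-\xi_j|}\le(1+4L^2)|\ell(\xi)| .$$

Put $W=5L^2(n+1)$. By Lagrange interpolation, every polynomial $g$ of degree at most $n$ satisfies $|g|\le W|\ell|\max_X|g|$ on $\Omega$. Taking $g=1$ shows that the harmonic function $v=\log(W|\ell|)$ is nonnegative on $\Omega$. Taking $g=\xi^n$ gives $v(3Li)\ge n\log3\ge n$.

The center $c_L$ and radius $r_L$ of $E$ satisfy $c_L+r_L=L$ and $c_L^2-r_L^2=1$. So, for $0\le y\le3L$,

$$d(y):=\operatorname{dist}(iy,X)=\frac{1+y^2}{\sqrt{c_L^2+y^2}+r_L}\ge\frac{1+y^2}{4L}.$$

Also $d(y)\ge1/L$, so $\Omega$ contains the open disk of radius $d(y)/2$ about $iy$. Harnack's inequality gives $|\nabla v(iy)|\le4v(iy)/d(y)$, and therefore

$$v(0)\ge v(3Li)\exp\Bigl(-\int_0^{3L}\frac{16L\,dy}{1+y^2}\Bigr)\ge ne^{-8\pi L}\ge e^{1.8L}.$$

For $L\ge4$ we have $\log W\le29L$ and $e^{1.8L}\ge32L$. Hence $\log|\ell(0)|\ge3L\ge3\log L$. □

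### 2.2. The Weight Function and Its Stability

**Theorem 5.** *Let $L\ge4$ and $m\ge4\lceil e^{27L}\rceil+6$. There is a stable $K\in\mathcal K_m$, which is a real polynomial in $1/\mu$ of degree less than $m$, such that $E$ lies in the basin of $1$. In particular, $\Delta(K)\le2/L$.*

**Proof.** Take $n$ and $\ell$ from Lemma 1, write $\ell^*(\xi)=\overline{\ell(\bar\xi)}$, and set

$$P_1(\xi)=(1-\xi^2)^3\,\frac{\ell(\xi)\ell(-\xi)\ell^*(\xi)\ell^*(-\xi)}{|\ell(0)|^4}.$$

This polynomial is real and even, has degree $4n+6$, and has all its zeros in $X$. Moreover, $P_1(0)=1$ and $|P_1|\le8L^{-6}\le1/(4L)$ on $X$.

For an even polynomial $P=1+\sum_{j=1}^dp_j\xi^{2j}$, define

$$I(P)=1+\int_0^1\frac{1-P(\xi)}{\xi^2}\,d\xi=1-\sum_{j=1}^d\frac{p_j}{2j-1}.$$

Then

$$I(P_1^2)=2I(P_1)-1-\int_0^1\frac{(1-P_1)^2}{\xi^2}\,d\xi .$$

The part of the last integral over $[1/L,1]$ is at least $(15/16)^2(L-1)>2$. So $|I(P_1)|\le1$ implies $I(P_1^2)<-1$. We can therefore choose $P\in\{P_1,P_1^2\}$ such that $I=I(P)$ satisfies $|I|>1$. Its degree is $2d$ with $d\le4n+6\le m$. Define

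$$R(x)=\frac1I\Bigl(x-\sum_{j=1}^d\frac{p_j}{2j-1}x^{1-2j}\Bigr),\qquad\text{so that}\quad R(1)=1,\quad R'(x)=\frac{P(1/x)}{I}. \tag{6}$$

*The weight.* The quotient $R(x)/x$ is a real polynomial of degree $d$ in $x^{-2}=3t-2$. Call it $Q(t)$. Since $Q(1)=1$, the formula

$$K(1/t)=\frac{2(1-Q(t))}{3(1-t)}$$

defines a real polynomial of degree $d-1$ in $t=1/\mu$. By (3), $R=R_K$. As $R'$ vanishes to order at least three at $1$, Theorem 4 gives $K\in\mathcal K_m$.

*The basins.* On the convex set $E$ we have $|R'|\le1/(4L)$. Hence

$$|R(x)-1|\le\frac{|x-1|}{4L}\le\frac14\qquad(x\in E).$$

Thus $R(E)\subset E$, and all orbits in $E$ tend to $1$. By oddness, all orbits in $-E$ tend to $-1$. Now (5) gives $\Delta(K)\le 2/L$.

*Stability.* The point $\infty$ is fixed with multiplier $I$, so it is repelling. By (6), the critical points of $R$ are the pole $0$, which maps to $\infty$, and points of $X$, which converge to the roots. By Theorem 1, there is no other attracting cycle and no parabolic cycle. The closure of the critical orbits meets the Julia set only in $\{0,\infty\}$, so there is no rotation domain either. Hence $K$ is stable. □

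## 3. Dynamical Analysis for Arbitrary Exponents

We call a Borel set $G\subset\mathbb C$ *one-sided* if $G\cap(-G)=\emptyset$. Any nonzero multiple of a one-sided set is one-sided. Because $R_K$ is odd, the basin of $1$ is one-sided, and we use no other information about its shape.

The idea is that two points of $\mathbb H$ with opposite images cannot both converge to $1$. We show that fast growth of $Q$ produces many such pairs. If $Q$ grows slowly, we pass to a limit operator, which turns out to be incompatible with order four.

### 3.1. Local Estimates

**Lemma 2.** *Let holomorphic functions $g_n$ converge locally uniformly on a domain $U$ to a nonconstant function $g$, and let the sets $G_n$ be one-sided. Suppose that $\operatorname{area}\{h\in C:g_n(h)\notin G_n\}\to0$ for every compact $C\subset U$. Then $g(U)\cap(-g(U))=\emptyset$.*

**Proof.** Otherwise the open set $g(U)\cap(-g(U))$ contains a compact set $V=-V$ of positive area. By Rouché's theorem and a finite covering of $V$, there is a compact $C\subset U$ with $V\subset g_n(C)$ for all large $n$. At most half of the area of $V$ belongs to $G_n$. Therefore

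$$\tfrac12\operatorname{area}V\le\operatorname{area}(V\setminus G_n)\le\max_C|g_n'|^2\cdot\operatorname{area}\{h\in C:g_n(h)\notin G_n\}\to0,$$

a contradiction. □

**Lemma 3.** *There are absolute constants $N_0\ge1$ and $\eta>0$ with the following property. Let $D=\{|\zeta|<2\}$, let $\Gamma$ be a line, and let $\chi$ be holomorphic and zero-free on $D\setminus\Gamma$, with $|\chi'/\chi|\le1$. Let $f$ be holomorphic on $D$, and suppose that for some $b\in\mathbb R$ and $N\ge N_0$,*

$$\log|f(0)|\ge b,\qquad \log|f|\le b+4N\ \text{ on }D,\qquad \log|f|\le b-N\ \text{ on }D\cap\{\operatorname{Re}\zeta<-1\}.$$

*Then $\operatorname{area}\{\zeta\in D\setminus\Gamma:\chi(\zeta)f(\zeta)\notin G\}\ge\eta$ for every one-sided set $G$.*

**Proof.** Suppose not. Then there are data $f_n,\chi_n,\Gamma_n,b_n,G_n$ with $N_n\to\infty$ for which the sets $B_n=\{\chi_nf_n\notin G_n\}$ have area tending to $0$.

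Apply Theorem 3 to $u_n=(\log|f_n|-b_n)/N_n$. Along a subsequence, $u_n\to u$ and

$$F_n:=\frac{f_n'}{N_nf_n}=2\frac{\partial u_n}{\partial\zeta}\ \longrightarrow\ F:=2\frac{\partial u}{\partial\zeta}\qquad\text{in }L^1_{\rm loc}(D).$$

The mean of $u$ over the unit disk is at least $u(0)\ge0$, while $u\le-1$ almost everywhere on $D\cap\{\operatorname{Re}\zeta<-1\}$. So $F$ does not vanish almost everywhere. Choose $T\ge1$, $r<2$ and a set $Z\subset\{|\zeta|\le r\}$ of positive area on which $1/T\le|F|\le T$.

Let $U=\{|h|<4T\}$. For $\zeta\in Z$ and large $n$, put

$$\varepsilon_n(\zeta)=\int_U\Bigl(|F_n(\zeta+h/N_n)-F(\zeta)|+\mathbf 1_{B_n}(\zeta+h/N_n)\Bigr)\,dA(h).$$

By Fubini's theorem and the continuity of translations in $L^1$, we have $\int_Z\varepsilon_n\,dA\to0$.

By Jensen's formula, $f_n$ has $O(N_n)$ zeros in $|\zeta|\le(r+2)/2$. Hence the points $\zeta\in Z$ for which the disk $\zeta+U/N_n$ contains a zero of $f_n$ or meets $\Gamma_n$ form a set of area $O(1/N_n)$. We may therefore choose $\zeta_n\in Z$ outside this set with $\varepsilon_n(\zeta_n)\to0$. Passing to a subsequence, $F(\zeta_n)\to a$ with $|a|\ge1/T$.

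The functions $h\mapsto F_n(\zeta_n+h/N_n)$ are holomorphic on $U$. They converge to $a$ in $L^1(U)$, and hence locally uniformly. Put

$$g_n(h)=\frac{(\chi_nf_n)(\zeta_n+h/N_n)}{(\chi_nf_n)(\zeta_n)}.$$

Then $g_n(0)=1$ and $g_n'/g_n=F_n(\zeta_n+h/N_n)+O(1/N_n)$. So $g_n\to e^{ah}$ locally uniformly on $U$.

Outside a set of area at most $\varepsilon_n(\zeta_n)$, the values of $g_n$ lie in the one-sided set $G_n/(\chi_nf_n)(\zeta_n)$. But $e^{ah}$ takes the values $1$ and $-1$ at the points $0$ and $i\pi/a$ of $U$. This contradicts Lemma 2. □

### 3.2. Growth of Sparse Laurent Polynomials

For a nonzero Laurent polynomial $Q$, let

$$M(\tau)=\max_{|t|=e^\tau}\log|Q(t)|.$$

This function is convex by Hadamard's three circles theorem. Let $\Sigma$ be the cylinder $\{0<\operatorname{Re}s<4\}/2\pi i\mathbb Z$, and let $\Sigma'$ be $\Sigma$ without the lines $\operatorname{Im}s\in\pi\mathbb Z$.

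**Theorem 6.** *There are absolute constants $S,c_0>0$ with the following property. Let $q\ge3$, and let $Q$ be a nonzero Laurent polynomial with at most $q$ terms and $M(1)-M(0)\ge S$. Let $\chi$ be holomorphic and zero-free on $\Sigma'$ with $|\chi'/\chi|\le1$, and let $G$ be one-sided. Then*

$$B=\{s\in\Sigma':\chi(s)Q(e^s)\notin G\}$$

*has area at least $c_0/\log q$.*

**Proof.** Take $S=16N_0$. The right derivative $M'$ is nondecreasing, and $M'\ge S$ on $[1,\infty)$.

We use Lemma 3 in the following form. Let $s_0$ have real part $\tau$, let $0<w\le1/4$, and assume $[\tau-2w,\tau+2w]\subset[1,4]$. If $N\ge N_0$ and

$$\log|Q(e^{s_0})|\ge b,\qquad M(\tau+2w)\le b+4N,\qquad M(\tau-w)\le b-N, \tag{7}$$

then

$$\operatorname{area}\bigl(B\cap\{|s-s_0|<2w\}\bigr)\ge\eta w^2. \tag{8}$$

Indeed, this disk meets at most one of the removed lines, and $M$ is increasing on $[1,4]$. So the lemma applies after the substitution $s=s_0+w\zeta$.

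Put $\Lambda=M'(2)$. We prove two estimates, one useful for moderate $\Lambda$ and one for large $\Lambda$.

*(i) An estimate in terms of $\Lambda$.* For $j\ge0$, let $\lambda_j$ be the length of the interval

$$Y_j=\{\tau\in[1,2):\ 2^jS\le M'(\tau)<2^{j+1}S\}.$$

These lengths add up to $1$, and at most $1+\log_2(\Lambda/S)\le\log_2\Lambda$ of them are nonzero. Call $Y_j$ long if $\lambda_j\ge2^{-j-2}$. The long intervals have total length at least $1/2$.

For a long interval, let $\tau$ be its midpoint. Take $w=\lambda_j/4$, $b=M(\tau)$ and $N=2^jSw\ge N_0$. Choose $s_0$ with real part $\tau$ at which the maximum $M(\tau)$ is attained. The bounds for $M'$ on $Y_j$ give (7). The resulting disks are disjoint, so (8) and the Cauchy–Schwarz inequality yield

$$\operatorname{area}B\ge\frac\eta{16}\sum_{Y_j\text{ long}}\lambda_j^2\ge\frac{\eta}{64\log_2\Lambda}. \tag{9}$$

*(ii) An estimate for large $\Lambda$.* Now set

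$$w=\frac1{8q},\qquad\rho=q\log\frac{C_0}{w}+\log q,\qquad\Lambda_0=\log q+\frac{3(\rho+N_0)}{w},$$

and suppose that $\Lambda\ge\Lambda_0$. Write $Q(t)=\sum\beta_jt^{n_j}$ with distinct exponents and nonzero coefficients, and let $\Theta(\tau)=\max_j(\log|\beta_j|+n_j\tau)$. By Cauchy's estimates and the triangle inequality,

$$\Theta\le M\le\Theta+\log q .$$

The function $\Theta$ is convex and piecewise linear, with at most $q-1$ corners. Since $\Theta(3)-\Theta(2)\ge\Lambda-\log q$, each of its slopes $k$ on $[3,4]$ satisfies $kw\ge3(\rho+N_0)$.

Divide $[3,4]$ into $2q$ intervals of length $4w$. On at least $q$ of them, $\Theta$ is linear. Consider one of these, with midpoint $\tau$ and slope $k$. On the circle $\operatorname{Re}s=\tau$, choose $8q$ closed arcs of length $w$, separated by gaps of length at least $4w$. This is possible because $8q\cdot5w=5<2\pi$. By Theorem 2, each arc contains a point $s_0$ with

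$$\log|Q(e^{s_0})|\ge b:=\Theta(\tau)-q\log(C_0/w).$$

With $N=kw-\rho\ge N_0$, we have

$$M(\tau-w)\le b+\rho-kw=b-N,\qquad M(\tau+2w)\le b+\rho+2kw\le b+4N .$$

So (7) holds for at least $8q^2$ disjoint disks, and (8) gives $\operatorname{area}B\ge8q^2\eta w^2=\eta/8$.

Finally, $\Lambda_0\le Cq^3$ with an absolute constant $C$. The theorem follows from (9) if $\Lambda<\Lambda_0$, and from (ii) otherwise. □

### 3.3. The Lower Bound

**Theorem 7.** *There is an absolute constant $c_1>0$ such that, for every $m\ge2$, every $K\in\mathcal K_m$ and every one-sided set $G$,*

$$\sigma\{x\in\mathbb H:\ R_K(x)\notin G\}\ge\frac{c_1}{\log m}.$$

**Proof.** Suppose not. Then there are $K_n\in\mathcal K_{m_n}$ and one-sided sets $G_n$ for which $B_n=\{x\in\mathbb H:R_{K_n}(x)\notin G_n\}$ satisfies $\sigma(B_n)\log m_n\to0$. Let $Q_n$ be given by (3), and let $M_n$ be the corresponding function $M$.

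*(i) Passage to a rational limit.* For $\operatorname{Im}s\notin\pi\mathbb Z$, let $\chi(s)$ be the value of $(3e^s-2)^{-1/2}$ that lies in $\mathbb H$. This map is injective modulo $2\pi i$, and $R_{K_n}(\chi(s))=\chi(s)Q_n(e^s)$. Moreover,

$$\Bigl|\frac{\chi'(s)}{\chi(s)}\Bigr|=\frac{|3e^s|}{2|3e^s-2|}\le1\qquad\text{for }|\operatorname{Re}s|\ge1 .$$

Fix $\tau\ge1$. On the two cylinders $\tau\le|\operatorname{Re}s|\le\tau+4$, the quantity $|\chi'|/(1+|\chi|^2)$ has a positive lower bound. So the part of $\chi^{-1}(B_n)$ in these cylinders has area $o(1/\log(2m_n+1))$.

Apply Theorem 6 to the pair $Q_n(e^\tau t)$, $\chi(\tau+s)$, and to the pair $Q_n(e^{-\tau}/t)$, $\chi(-\tau-s)$. For all large $n$ its conclusion fails, and therefore

$$M_n(\tau+1)-M_n(\tau)<S,\qquad M_n(-\tau-1)-M_n(-\tau)<S .$$

By convexity, $M_n$ is then $S$-Lipschitz on $[-\tau,\tau]$.

Since $\tau$ is arbitrary, Montel's theorem gives a subsequence of $e^{-M_n(0)}Q_n$ that converges locally uniformly on $\mathbb C\setminus\{0\}$. Its limit $Q$ satisfies

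$$\max_{|t|=1}|Q|=1,\qquad|Q(t)|\le\max(|t|,|t|^{-1})^S .$$

So $Q$ is a nonzero Laurent polynomial. The function

$$R(x)=x\,Q\Bigl(\frac{2+x^{-2}}3\Bigr)$$

is rational, odd and nonzero, and hence nonconstant. It is the locally uniform limit of $e^{-M_n(0)}R_{K_n}$ on $\mathbb H$. By Theorem 4, $R'$ vanishes to order at least three at $1$. By Lemma 2, applied with the sets $e^{-M_n(0)}G_n$,

$$R(\mathbb H)\cap(-R(\mathbb H))=\emptyset. \tag{10}$$

*(ii) The poles of $R$ are simple.* The finite poles belong to $\{0,\pm i/\sqrt2\}$, so they lie on the boundary of $\mathbb H$. Suppose that one of them, $x_*$, has order $k\ge2$. Near $x_*$ we can write $1/R=\psi^k$, where $\psi$ is conformal and $\psi(x_*)=0$. The image under $\psi$ of a small half-disk in $\mathbb H$ centered at $x_*$ contains a small sector of angle $3\pi/4>\pi/k$. It therefore contains two points $\omega$ and $e^{i\pi/k}\omega$. At their preimages $R$ takes opposite values, contrary to (10).

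*(iii) The order conditions.* Since $R$ is odd and $R(x)=O(x)$ at infinity, (ii) gives

$$R(x)=\alpha_1x+\frac{\alpha_2}x+\frac{\alpha_3x}{2x^2+1}.$$

With $v=x^2$,

$$x^2(2x^2+1)^2R'(x)=4\alpha_1v^3+(4\alpha_1-4\alpha_2-2\alpha_3)v^2+(\alpha_1-4\alpha_2+\alpha_3)v-\alpha_2 .$$

This polynomial is divisible by $(v-1)^3$, so it equals $4\alpha_1(v-1)^3$. The constant terms give $\alpha_2=4\alpha_1$. The coefficients of $v^2$ then give $\alpha_3=0$, and those of $v$ give $-15\alpha_1=12\alpha_1$. Hence $R\equiv0$, a contradiction. □

Since $G$ is arbitrary, later steps that treat the two roots symmetrically cannot repair the loss caused by the first one.

**Theorem 8.** *Let $m\ge2$ and $K\in\mathcal K_m$, and let $\Phi_1,\Phi_2,\dots$ be odd Borel maps of the Riemann sphere to itself. Define $x_1=R_K(x_0)$ and $x_{k+1}=\Phi_k(x_k)$ for $k\geq1$. The set of $x_0$ for which $x_k$ does not tend to the root nearest to $x_0$ has $\sigma$-measure at least $2c_1/\log m$.*

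**Proof.** Let $G$ be the set of finite values of $x_1$ for which $x_k\to1$. It is a Borel set. Values in $-G$ give $x_k\to-1$, so $G$ is one-sided. Theorem 7 gives measure at least $c_1/\log m$ in $\mathbb H$, and oddness gives the same measure in $-\mathbb H$. □

We can now combine the two bounds.

**Theorem 9.** *There is an absolute constant $c>0$ such that, for every $m\ge3$:*

*(i) every $K\in\mathcal K_m$, stable or not, satisfies $\Delta(K)\ge c/\log m$;*

*(ii) some stable $K\in\mathcal K_m$, with real coefficients and exponents in $\{0,-1,\dots,-(m-1)\}$, satisfies $\Delta(K)\le112/\log m$.*

**Proof.** Item (i) is Theorem 8 with $\Phi_k=R_K$ and $c=2c_1$.

For (ii), suppose first that $\log m\ge112$, and put $L=(\log m)/28\ge4$. Then $4\lceil e^{27L}\rceil+6\le e^{28L}=m$, and Theorem 5 gives $\Delta(K)\le56/\log m$.

If $\log m<112$, any stable weight of the required form suffices, because $\Delta\le1$. Take $K_0(\mu)=\frac{23}8-3\mu^{-1}+\frac98\mu^{-2}\in\mathcal K_3$. By (3),

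$$R_{K_0}(x)=\frac{5x^6+15x^4-5x^2+1}{16x^5},\qquad R_{K_0}'(x)=\frac5{16}(1-x^{-2})^3 .$$

The critical points are the two roots and the pole $0$, which maps to the fixed point $\infty$ of multiplier $16/5$. So $K_0$ is stable, by the argument that ends the proof of Theorem 5. □

## 4. Comparison with Known Methods

The following exact examples show that the lower bound needs both order four and the Laurent form of the weight.

**Lower order.** The weight $K=1$ gives Newton's method, whose defect is zero. The weight $K=(1+3\mu)/4$ satisfies the first two conditions in (2) and gives a third-order method, with

$$R_K(x)=\frac{5x}{16}+\frac1{8x}+\frac{27}{16\,(2x+1/x)}.$$

Each term maps $\mathbb H$ into itself, and $1$ is a superattracting fixed point. By Schwarz's lemma, the defect is again zero.

**A rational weight.** Jarratt's weight $J$ has order four and a pole at $\mu=3$. By (4) and oddness, its operator becomes $z^4$ under $z=(x-1)/(x+1)$, so its defect is zero. By Theorem 9, no finite sum of monomials satisfying (2) achieves this.

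**A stable member of the four-term class.** The weight $K_0$ above is the member $\gamma=0$ of the family with exponents $(-2,-1,0,1)$ selected in [5]. We have

$$R_{K_0}(x)+1=\frac{(x+1)^4(5x^2-4x+1)}{16x^5}.$$

The points $(2\pm i)/5$ are closer to $1$, yet they are sent exactly to $-1$ in one step. Their neighborhoods contribute to the defect of this stable method.

## 5. Conclusions

On quadratics with distinct roots, the smallest achievable defect of the fourth-order schemes (1) with $m\ge3$ monomials is of order $1/\log m$. Equivalently, for $0<\varepsilon<1$, the least number of terms that permits a defect at most $\varepsilon$ lies between $e^{c/\varepsilon}$ and $\lceil e^{112/\varepsilon}\rceil$.

For the class of [5], this gives a positive lower bound common to all exponents and all values of the parameter. For general $m$, stable methods with real coefficients and consecutive exponents already attain the optimal order. Free exponents and complex coefficients can improve on them by at most a constant factor.

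The constant $c$ comes from compactness arguments and has not been computed. The weights of Section 2 establish sharpness, but have far too many terms for practical use. The exact infimum of the defect over $\mathcal K_4$ remains undetermined.

## References

1. D.K.R. Babajee, *On the Kung–Traub conjecture for iterative methods for solving quadratic equations*, Algorithms **9** (2016), 1.
2. D.K.R. Babajee, A. Cordero, J.R. Torregrosa, *Study of iterative methods through the Cayley Quadratic Test*, J. Comput. Appl. Math. **291** (2016), 358–369.
3. A. Cayley, *The Newton–Fourier imaginary problem*, Amer. J. Math. **2** (1879), 97.
4. A. Cordero, L. Guasp, J.R. Torregrosa, *Fixed point root-finding methods of fourth-order of convergence*, Symmetry **11** (2019), 769.
5. A. Cordero, J.A. Reyes, J.R. Torregrosa, M.P. Vassileva, *Design, convergence and stability analysis of a new parametric class of fourth-order optimal iterative schemes for solving nonlinear equations*, Preprints (2023), doi:10.20944/preprints202312.0872.v1.
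6. L. Hörmander, *Notions of Convexity*, Birkhäuser, 1994.
7. J.L. Hueso, E. Martínez, C. Teruel, *Convergence, efficiency and dynamics of new fourth and sixth order families of iterative methods for nonlinear systems*, J. Comput. Appl. Math. **275** (2015), 412–420.
8. P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp. **20** (1966), 434–437.
9. H.T. Kung, J.F. Traub, *Optimal order of one-point and multipoint iteration*, J. Assoc. Comput. Mach. **21** (1974), 643–651.
10. K.A. Lindsey, M. Younsi, *Fekete polynomials and shapes of Julia sets*, Trans. Amer. Math. Soc. **371** (2019), 8489–8511; arXiv:1607.05055.
11. J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.
12. F.L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J. **5** (1994), 663–717.
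13. F. Nazarov, L. Polterovich, M. Sodin, *Sign and area in nodal geometry of Laplace eigenfunctions*, Amer. J. Math. **127** (2005), 879–910; arXiv:math/0402412.
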